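\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}

\newcommand{\IRKA}{\textsf{\small IRKA}}
\newcommand{\SSS}{\textsf{\small SSS}}
\newcommand{\ZIP}{\textsf{\small ZIP}}
\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bsig}{\bm{\sigma}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Q}{\mathcal{Q}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}[section]

\title{Convergence of the Iterative Rational Krylov Algorithm without State-Space Symmetry}
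\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Iterative Rational Krylov Algorithm (\IRKA) is known to converge locally to local minimizers of the $\Htwo$ error when the system is state-space-symmetric. For real, stable, single-input-single-output systems of order greater than the reduction order $r$, we replace symmetry by a weaker condition: the Loewner matrices of size $r+1$ at positive points are positive semidefinite. This allows complex poles and negative residues. Under this condition, unmodified \IRKA\ converges from every choice of distinct positive shifts, and the error decreases monotonically. There are finitely many fixed points with positive shifts, and such a fixed point is locally attractive exactly when it is a local minimizer, degenerate or not. The size $r+1$ is sharp. For every $r$ we construct a system whose Loewner matrices of size $r$ are positive definite and which has a nondegenerate local minimizer that is an unstable fixed point.
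\end{abstract}

\section{Introduction}

Let
\begin{equation}\label{fom}
\dot{\bm x}(t)=\bA\bm x(t)+\bb\,u(t),\qquad y(t)=\bc^T\bm x(t),
\end{equation}
with $\bA\in\R^{n\times n}$ and $\bb,\bc\in\R^n$, be a single-input-single-output system. We identify it with its transfer function $H(s)=\bc^T(s\bI-\bA)^{-1}\bb$. All full-order systems in this paper are real and stable, and the \emph{order} of a system is the dimension of a minimal realization. Model reduction looks for a system $H_r(s)=\bc_r^T(s\bI-\bA_r)^{-1}\bb_r$ of order $r<n$ that is close to $H$. Given $r$ distinct \emph{shifts} $s_1,\dots,s_r$, interpolatory projection forms the matrices $\bV$ and $\bW$ with columns $(s_i\bI-\bA)^{-1}\bb$ and $(s_i\bI-\bA^T)^{-1}\bc$, and sets
\begin{equation}\label{proj}
\bA_r=(\bW^T\bV)^{-1}\bW^T\bA\bV,\qquad \bb_r=(\bW^T\bV)^{-1}\bW^T\bb,\qquad \bc_r=\bV^T\bc .
\end{equation}
The result depends only on the ranges of $\bV$ and $\bW$. When the inverses exist and no shift is a pole of $H_r$, it matches $H$ and $H'$ at every shift \cite{Grimme}.

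We measure the error in the norm
\[
\|F\|^2=\|F\|_{\Htwo}^2=\frac1{2\pi}\int_{-\infty}^{\infty}|F(\imath\omega)|^2\,d\omega .
\]
A \emph{local minimizer} will mean a local minimizer of $\|H-H_r\|$ among real stable models of order $r$. The first-order conditions for this problem say where the shifts should be placed.

\begin{thm}[\cite{ML,GAB}]\label{thm:ML}
If $H_r$ is a local minimizer with simple poles $\lambda_1,\dots,\lambda_r$, then $H(-\lambda_i)=H_r(-\lambda_i)$ and $H'(-\lambda_i)=H_r'(-\lambda_i)$ for $i=1,\dots,r$.
\end{thm}

The Iterative Rational Krylov Algorithm of Gugercin, Antoulas and Beattie \cite{GAB} tries to meet these conditions by successive substitution.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Algorithm} \IRKA\ \cite{GAB}.
\begin{enumerate}
\item Choose $r$ distinct shifts, forming a set closed under conjugation.
\item Compute the reduced model (\ref{proj}).
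\item Replace the shifts by the eigenvalues of $-\bA_r$ and return to Step 2.
\end{enumerate}
\end{minipage}}
\end{center}

We call a fixed point \emph{locally attractive} if, for each neighborhood $U$ of it, all runs that start sufficiently close to it remain in $U$ and converge to it. Krajewski et al.\ \cite{KLRV} related the Jacobian of this iteration to the Hessian of the error. Building on their work, Flagg, Beattie and Gugercin obtained the following theorem for \emph{state-space-symmetric} (\SSS) systems, those with $\bA=\bA^T$ and $\bc=\bb$.

\begin{thm}[{\cite[Theorem 3.1]{FBG}}]\label{thm:FBG}
For a minimal \SSS\ system, each fixed point of \IRKA\ that is a local minimizer is locally attractive.
\end{thm}

Their proof takes the Hessian at the minimizer to be positive definite. For general systems, \IRKA\ can produce unstable models and can fail to converge. The usual remedy is to change the algorithm, for instance by damping \cite{FKLV}, trust regions \cite{BG}, or a line search based on the interpretation of \IRKA\ as Riemannian gradient descent \cite{MBDG}. For the unmodified iteration, the recent account in \cite{ADV} still names \SSS\ systems as the only class with a convergence proof.

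In this paper we determine, on a natural scale, how much of the symmetry is needed. For an \SSS\ system, the matrix $\bW^T\bV$ is positive semidefinite for any number of positive shifts. We show that this property for $r+1$ shifts is enough. It implies that \IRKA\ converges from all distinct positive initial shifts, and that among the fixed points with positive shifts the attractive ones are exactly the local minimizers (Theorem \ref{thm:main}). We also show that the property for $r$ shifts is not enough, even for the conclusion of Theorem \ref{thm:FBG} (Theorem \ref{thm:sharp}).

The closest precedent for such a hypothesis is due to Grussler, Damm and Sepulchre \cite{GDS}. They showed, in discrete time, that total positivity of finite order can replace symmetry in structure preservation results for balanced truncation. Our proof also uses the description of rational interpolants by orthogonal polynomials, which is classical for Markov functions \cite{GL,BW}, and a sign-counting argument in the manner of Gantmacher and Krein \cite{GK}. For symmetric systems and $r=1$, \IRKA\ is known to coincide with an alternating minimization of an energy \cite{BR}. That interpretation requires a symmetric realization, which our systems need not have.

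\section{Loewner-Positive Systems}

\begin{dfn}\label{dfn:L}
$H$ is \emph{Loewner $k$-positive} if, for all distinct $x_1,\dots,x_k>0$, the matrix $\mathbb L\in\R^{k\times k}$ with entries
\[
\mathbb L_{ij}=-\frac{H(x_i)-H(x_j)}{x_i-x_j}\quad(i\ne j),\qquad \mathbb L_{ii}=-H'(x_i),
\]
is positive semidefinite.
\end{dfn}

The matrix $\mathbb L$ equals $\bW^T\bV$ for the shifts $x_1,\dots,x_k$. By a theorem of L\"owner \cite{Low}, the definition says that $-H$ is matrix monotone of order $k$ on $(0,\infty)$. The local criterion for matrix monotonicity \cite{Don,Hei} turns it into a test in one variable: $H$ is Loewner $k$-positive if and only if
\[
\big[\bc^T(x\bI-\bA)^{-(i+j)}\bb\big]_{i,j=1}^k\ \text{ is positive semidefinite for all }x>0 .
\]
Our proofs do not use these two facts. They use the following reformulation.

For a real rational function $f(z)$ with no pole at an eigenvalue of $-\bA$, put
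\[
\ell(f)=\ell_H(f)=\bc^Tf(-\bA)\bb .
\]
This is the sum of the residues of $f(-s)H(s)$ at the poles of $H$, so it does not depend on the realization and is linear in $H$. We have
\[
H(x)=\ell\Big(\frac1{z+x}\Big),\qquad \mathbb L_{ij}=\ell\Big(\frac1{(z+x_i)(z+x_j)}\Big).
\]
Let $\Pi_k$ be the space of real polynomials of degree at most $k$, and let
\[
\Q_k=\Big\{\prod_{i=1}^k(\theta_iz+1-\theta_i):\ 0\le\theta_i\le1\Big\}.
\]
Up to positive constants, $\Q_k$ consists of the products of at most $k$ factors $z+x$ with $x\ge0$. It is compact, and $q(-\bA)$ is invertible for every $q\in\Q_k$. By partial fractions and continuity, $H$ is Loewner $k$-positive if and only if
\begin{equation}\label{pos}
\ell(p^2/q^2)\ge0\qquad\text{for all }p\in\Pi_{k-1},\ q\in\Q_k .
\end{equation}
These systems form a convex cone. Here are three families contained in it.

\begin{prop}\label{prop:ex}
$H$ is Loewner $k$-positive in each of the following cases.
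\begin{enumerate}[(a)]
\item $H$ is \SSS.
\item $H$ is Hankel $k$-positive. That is, with $h(t)=\bc^Te^{\bA t}\bb$, all minors of order at most $k$ of the kernel $h(t+\tau)$, $t,\tau>0$, are nonnegative.
\item $H(s)=\sum_{i=1}^k\frac{\phi_i}{s+\mu_i}+\sum_j\frac{\psi_j}{s+\nu_j}$, where $\phi_i>0$, $0<\mu_1<\dots<\mu_k\le\operatorname{Re}\nu_j$, and
\[
\sum_j|\psi_j|\sum_{i=1}^k\frac{|L_i(\nu_j)|^2}{\phi_i}\le1 .
\]
Here $L_1,\dots,L_k$ are the Lagrange polynomials for $\mu_1,\dots,\mu_k$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $u=p/q$ with $p,q$ as in (\ref{pos}). In case (a), $\ell(u^2)=\|u(-\bA)\bb\|_2^2$.

In case (b), write $\mathbb L_{ij}=\int_0^\infty\!\int_0^\infty e^{-x_it}h(t+\tau)e^{-x_j\tau}\,dt\,d\tau$. By the basic composition formula \cite{Kar}, a principal minor of $\mathbb L$ is the integral, over increasing tuples $(t_a)$ and $(\tau_b)$, of $\det[e^{-x_it_a}]\det[h(t_a+\tau_b)]\det[e^{-x_i\tau_b}]$. The outer factors have the same constant sign, so all principal minors are nonnegative.

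In case (c), $u(\nu_j)=\sum_iL_i(\nu_j)\,u(\mu_i)\,q(\mu_i)/q(\nu_j)$ and $|q(\mu_i)|\le|q(\nu_j)|$. The Cauchy--Schwarz inequality gives $\sum_j|\psi_j||u(\nu_j)|^2\le\sum_i\phi_iu(\mu_i)^2$, and hence $\ell(u^2)\ge0$.
\end{proof}

Family (b) is the continuous-time version of the class in \cite{GDS}. For $k=2$ it contains every system with a positive, log-convex impulse response. In family (c) only the $k$ slowest modes have to be real with positive residues. For example,
\[
H(s)=\frac3{s+1}+\frac{30}{s+2}+\frac{15}{s+3}-\frac{2(s+3)}{(s+3)^2+1}
\]
satisfies (c) with $k=3$. It has nonreal poles, so it has no \SSS\ realization.

As in \cite{FBG}, a \emph{zero-interlacing-pole} (\ZIP) system is one with simple negative poles and positive residues.

\section{The Main Result}

\begin{thm}\label{thm:main}
Let $H$ have order $n>r$ and be Loewner $(r+1)$-positive. Start \IRKA\ from any $r$ distinct positive shifts.
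\begin{enumerate}[(a)]
\item Every step is well defined and produces a \ZIP\ system of order $r$. In particular, the shifts remain distinct and positive.
\item The $\Htwo$ errors of the successive reduced models are nonincreasing, and they decrease strictly as long as the shifts are not a fixed point.
\item There are finitely many fixed points with positive shifts. The shifts and the reduced models converge to one of them.
\item A fixed point with positive shifts is locally attractive if and only if it is a local minimizer.
\item For almost every choice of the initial shifts, the Hessian of the squared error at the limit is positive semidefinite.
\end{enumerate}
\end{thm}

Theorem \ref{thm:FBG} is a special case, by Remark \ref{rem:complex} below. The proof rests on six lemmas. The first one makes the hypothesis strict and integrates it. Its part (a) takes the place of the Cholesky argument in \cite[Lemma 3.2]{FBG}.

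\begin{lemma}\label{lem:strict}
Let $H$ be as in Theorem \ref{thm:main}, let $q\in\Q_r$, and let $p\neq0$.
\begin{enumerate}[(a)]
\item If $p\in\Pi_r$, then $\ell\big(p^2/(q^2(z+x))\big)>0$ for all $x\ge0$.
\item If $p\in\Pi_{r-1}$, then $\ell(p^2/q^2)>0$ and $\ell(zp^2/q^2)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take (\ref{fom}) minimal. By (\ref{pos}), for each $x\ge0$ the form
\[
B_x(p_1,p_2)=\ell\Big(\frac{p_1p_2}{q^2(z+x)^2}\Big)
\]
is positive semidefinite on $\Pi_r$. Consider the strictly proper rational function
\[
F(x)=\ell\Big(\frac{p}{q^2(z+x)}\Big)=\bc^T(x\bI-\bA)^{-1}p(-\bA)q(-\bA)^{-2}\bb .
\]
Since $\deg p<n$, controllability gives $p(-\bA)q(-\bA)^{-2}\bb\ne0$, and then observability gives $F\not\equiv0$.

(a) The function $g(x)=\ell\big(p^2/(q^2(z+x))\big)$ tends to $0$ as $x\to\infty$, and $g'(x)=-B_x(p,p)\le0$. Hence $g\ge0$. If $g(x_0)=0$, then $B_x(p,p)=0$ for all $x>x_0$. By the Cauchy--Schwarz inequality, $F'(x)=-B_x(p,1)=0$ for these $x$. This forces $F\equiv0$, a contradiction.

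(b) For every $x\ge0$ we have $\ell(p^2/q^2)=B_x\big((z+x)p,(z+x)p\big)\ge0$. If this number were zero, then $F(x)=B_x\big((z+x)p,1\big)$ would vanish for all $x\ge0$. The second inequality is (a) for the polynomial $zp$ at $x=0$.
\end{proof}

The second lemma describes one step of \IRKA. For $\bs\in(0,\infty)^r$ write $q_{\bs}(z)=\prod_i(z+s_i)$. We say that $\bs$ is \emph{definite} if $\ell(p^2/q_{\bs}^2)>0$ for all nonzero $p\in\Pi_{r-1}$. This is an open condition, and it allows repeated entries. For definite $\bs$ there is a unique monic polynomial $\chi$ of degree $r$ with
\begin{equation}\label{orth}
\ell(\chi p/q_{\bs}^2)=0\qquad\text{for all }p\in\Pi_{r-1}.
\end{equation}
We put
\[
g_{\bs}(x)=\ell\Big(\frac{\chi^2}{q_{\bs}^2\,(z+x)}\Big).
\]

\begin{lemma}\label{lem:step}
Let $H$ be any system, let $\bs$ be definite, and write $q=q_{\bs}$. Then $\chi$ has simple real zeros $t_1<\dots<t_r$, the map $T(\bs)=\bt$ is real analytic, and there are $w_j>0$ such that
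\begin{equation}\label{gauss}
\ell(f/q^2)=\sum_{j=1}^rw_jf(t_j)\qquad\text{for all }f\in\Pi_{2r-1}.
\end{equation}
If the $s_i$ are distinct, the reduced model (\ref{proj}) is
\begin{equation}\label{model}
H_{\bs}(s)=\sum_{j=1}^r\frac{\phi_j}{s+t_j},\qquad \phi_j=w_jq(t_j)^2,
\end{equation}
so $T$ is the \IRKA\ update. If $t_1>0$, then
\begin{equation}\label{err}
H(x)-H_{\bs}(x)=\frac{q(-x)^2}{\chi(-x)^2}\,g_{\bs}(x)\qquad(x>0),
\end{equation}
\begin{equation}\label{jac}
\frac{\partial t_i}{\partial s_j}=\frac1{w_i\chi'(t_i)^2}\cdot\frac1{t_i+s_j}\cdot2g_{\bs}(s_j).
\end{equation}
\end{lemma}

\begin{proof}
A nonreal or multiple zero would give a factorization $\chi=((z-a)^2+b^2)p$ with $a,b\in\R$ and $\deg p=r-2$. Then
\[
0=\ell(\chi p/q^2)=\ell\big((z-a)^2p^2/q^2\big)+b^2\ell(p^2/q^2)>0,
\]
which is impossible. The coefficients of $\chi$ solve a nonsingular linear system that is analytic in $\bs$. Hence its simple zeros are analytic in $\bs$.

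Let $L_j$ be the Lagrange polynomials for $t_1,\dots,t_r$. Dividing $f$ by $\chi$ and using (\ref{orth}) gives (\ref{gauss}) with $w_j=\ell(L_j/q^2)$. The choice $f=L_j^2$ shows that $w_j>0$.

For distinct shifts, the functions $L_j/q$ and the functions $1/(z+s_i)$ span the same space. We may therefore take $(L_j/q)(-\bA)\bb$ and $(L_j/q)(-\bA^T)\bc$ as the columns of $\bV$ and $\bW$. By (\ref{gauss}),
\[
\bW^T\bV=\operatorname{diag}(w_j),\qquad \bW^T\bA\bV=-\operatorname{diag}(t_jw_j),\qquad (\bW^T\bb)_j=(\bV^T\bc)_j=w_jq(t_j).
\]
This proves (\ref{model}).

For (\ref{err}), put $\kappa=q(-x)^2/\chi(-x)^2$ and apply (\ref{gauss}) to $f=(q^2-\kappa\chi^2)/(z+x)\in\Pi_{2r-1}$. The left side is $H(x)-\kappa g_{\bs}(x)$, and the right side is $H_{\bs}(x)$.

For (\ref{jac}), let $\chi_i=\chi/(z-t_i)$. Differentiate (\ref{orth}) with respect to $s_j$, keeping $p$ fixed, and then put $p=\chi_i$. Since $\partial\chi/\partial s_j=-\sum_k(\partial t_k/\partial s_j)\chi_k$, formula (\ref{gauss}) gives
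\[
-w_i\chi'(t_i)^2\,\frac{\partial t_i}{\partial s_j}=2\,\ell\Big(\frac{\chi\chi_i}{q^2(z+s_j)}\Big).
\]
Now $(t_i+s_j)\chi_i/(z+s_j)=\chi_i-\chi/(z+s_j)$. By (\ref{orth}), the right side therefore equals $-2g_{\bs}(s_j)/(t_i+s_j)$.
\end{proof}

When $\ell$ is integration against a positive measure, (\ref{err}) is the classical error formula for multipoint Pad\'e approximants \cite{GL,BW}, and (\ref{jac}) is an instance of Markov's theorem on the variation of zeros \cite[\S6.12]{Sze}. Here $\ell$ need not be of that form.

\begin{dfn}\label{dfn:adm}
An interval $I=[\alpha,\beta]\subset(0,\infty)$ is \emph{admissible} for $H$ if every $\bs\in I^r$ is definite, satisfies $T(\bs)\in(\alpha,\beta)^r$, and has $g_{\bs}>0$ on $I$.
\end{dfn}

\begin{lemma}\label{lem:adm}
Let $H$ be as in Theorem \ref{thm:main}. There are $0<\alpha_0\le\beta_0$ such that $T$ maps $(0,\infty)^r$ into $[\alpha_0,\beta_0]^r$. Every interval $[\alpha,\beta]$ with $0<\alpha<\alpha_0$ and $\beta>\beta_0$ is admissible.
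\end{lemma}

\begin{proof}
By Lemma \ref{lem:strict}, every $\bs\in(0,\infty)^r$ is definite and has $g_{\bs}>0$ on $[0,\infty)$. By the same lemma, the quotient $\ell(zp^2/q^2)/\ell(p^2/q^2)$ is continuous and positive on the product of the unit sphere of $\Pi_{r-1}$ with $\Q_r$. Let $\alpha_0$ and $\beta_0$ be its minimum and maximum on this compact set. The quotient is unchanged when $p$ or $q$ is rescaled, and by (\ref{gauss}) it equals $t_j$ for $p=L_j$ and $q=q_{\bs}$.
\end{proof}

We always list distinct shifts in increasing order. For an admissible interval, put
\[
\Delta=\{\bs:\ \alpha<s_1<\dots<s_r<\beta\},\qquad X=T(I^r).
\]
Then $X$ is a compact subset of $\Delta$, and $T(X)\subset X$.

Let $k_x(s)=1/(s+x)$ for $x>0$. For a real system $F$, the $\Htwo$ inner product satisfies $\langle F,k_x\rangle=F(x)$ and $\langle F,k_x^2\rangle=-F'(x)$. For distinct positive shifts, let $P_{\bs}$ be the orthogonal projector onto the span of $k_{s_1},\dots,k_{s_r}$, and let
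\[
\J(\bs)=\|H-P_{\bs}H\|^2 .
\]
This is the least squared error attainable with the poles $-s_1,\dots,-s_r$.

Interpolation gives $P_{\bs}H=P_{\bs}H_{\bs}$. In particular, $P_{\bsig}H=H_{\bsig}$ at a fixed point $\bsig$. Real models of order $r$ near $H_{\bsig}$ have simple real poles near $-\bsig$, and $P_{\bs}H$ is continuous in $\bs$. Hence $H_{\bsig}$ is a local minimizer if and only if $\bsig$ is a local minimizer of $\J$. Likewise, since the squared error is a positive definite quadratic in the residues, its Hessian is positive definite or semidefinite exactly when that of $\J$ is.

\begin{lemma}\label{lem:descent}
Let $I$ be admissible and let $\bs\in I^r$ have distinct entries. Then
\[
\J(T(\bs))\le\|H-H_{\bs}\|^2\le\J(\bs)-\|H_{\bs}-P_{\bs}H_{\bs}\|^2 .
\]
The last term is zero only if $T(\bs)=\bs$.
\end{lemma}

\begin{proof}
The first inequality holds because $H_{\bs}$ has the poles $-T(\bs)$. Since $t_j\in I$, formulas (\ref{model}) and (\ref{err}) give
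\[
\langle H-H_{\bs},H_{\bs}\rangle=\sum_j\phi_j\big(H(t_j)-H_{\bs}(t_j)\big)\ge0 .
\]
Consequently
\[
\|H-H_{\bs}\|^2=\|H\|^2-\|H_{\bs}\|^2-2\langle H-H_{\bs},H_{\bs}\rangle\le\|H\|^2-\|H_{\bs}\|^2 .
\]
On the other hand, $P_{\bs}H=P_{\bs}H_{\bs}$ gives
\[
\J(\bs)=\|H\|^2-\|P_{\bs}H_{\bs}\|^2=\|H\|^2-\|H_{\bs}\|^2+\|H_{\bs}-P_{\bs}H_{\bs}\|^2 .
\]
This proves the second inequality. Finally, all $\phi_j$ are nonzero, so $H_{\bs}=P_{\bs}H_{\bs}$ implies $\bt=\bs$.
\end{proof}

The next lemma allows us to dispense with nondegeneracy assumptions. Its first half is a case of the oscillation theorem of \cite{GK}. Its second half follows a known way of excluding arcs of fixed points for analytic monotone maps; compare \cite{JY}.

\begin{lemma}\label{lem:finite}
If $I$ is admissible, then the set $Z$ of fixed points of $T$ in $I^r$ is finite.
\end{lemma}

\begin{proof}
The set $Z$ is a closed subset of $X$, so it is compact. Let $\bsig\in Z$. We first show that
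\begin{equation}\label{first}
DT(\bsig)\bm v=\bm v\ \text{ and }\ v_1=0\quad\Longrightarrow\quad\bm v=0 .
\end{equation}
Suppose that such a $\bm v$ has $N\ge1$ nonzero entries, with $\nu$ sign changes among them. The function
\[
f(x)=\sum_j\frac{2g_{\bsig}(\sigma_j)v_j}{x+\sigma_j}
\]
has $N$ poles and at most $N-1$ zeros. Its residue at $-\sigma_j$ has the sign of $v_j$. It has a zero between any two consecutive poles whose residues have equal signs, which accounts for $N-1-\nu$ negative zeros. By (\ref{jac}), $f(\sigma_i)=w_i\chi'(\sigma_i)^2v_i$. Thus $f$ also has $\nu$ zeros to the right of $\sigma_1$, and one more at $\sigma_1$. We have found $N$ zeros, a contradiction.

By (\ref{first}), the Jacobian of $T(\bs)-\bs$ with respect to $s_2,\dots,s_r$ has rank $r-1$ at $\bsig$. Choose $r-1$ components of $T(\bs)-\bs$ for which it is nonsingular. By the analytic implicit function theorem, their common zeros near $\bsig$ form an analytic arc, parametrized by $s_1$ in an open interval about $\sigma_1$. On this arc the remaining component is an analytic function of $s_1$. Hence either $\bsig$ is isolated in $Z$, or the whole arc lies in $Z$.

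If $Z$ were infinite, its accumulation points would form a nonempty compact set. Take one with the largest first coordinate. The arc through it lies in $Z$ and contains accumulation points with a larger first coordinate, which is impossible.
\end{proof}

The last lemma is the relation between Hessian and Jacobian from \cite{KLRV}, in the form that we need.

\begin{lemma}\label{lem:hess}
Let $H$ be any system, and let $\bsig\in(0,\infty)^r$ be a definite fixed point. Then $\nabla\J(\bsig)=0$, and
\[
\nabla^2\J(\bsig)=\bm S\,(\bI-DT(\bsig))
\]
for a symmetric positive definite matrix $\bm S$. Hence the eigenvalues of $DT(\bsig)$ are real. The Hessian is positive definite if and only if they are all less than $1$, and positive semidefinite if and only if they are all at most $1$.
\end{lemma}

\begin{proof}
For $\bs$ near $\bsig$, write $P_{\bs}H=\sum_j\psi_jk_{s_j}$. The $\psi_j$ are optimal, and $H-H_{\bs}$ is orthogonal to every $k_{s_j}$ and $k_{s_j}^2$. Therefore
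\[
\frac{\partial\J}{\partial s_j}=2\psi_j\langle H-P_{\bs}H,k_{s_j}^2\rangle=2\psi_j\langle H_{\bs}-P_{\bs}H_{\bs},k_{s_j}^2\rangle .
\]
Insert $k_{t_i}=k_{s_i}+(s_i-t_i)k_{s_i}^2+O(|\bs-\bt|^2)$ in (\ref{model}), and use that $\psi_j=\phi_j$ at $\bsig$. This gives
\[
\nabla\J(\bs)=\bm S(\bs-T(\bs))+O(|\bs-\bsig|^2),
\]
where $\bm S$ is twice the Gram matrix of the linearly independent functions $\phi_j(k_{\sigma_j}^2-P_{\bsig}k_{\sigma_j}^2)$. The remaining claims follow because $\bI-DT(\bsig)$ is similar to $\bm S^{-1/2}\nabla^2\J(\bsig)\bm S^{-1/2}$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}:}
By Lemma \ref{lem:adm}, the initial shifts and all positive fixed points lie in an admissible interval $I$. We use nothing else about $H$. Let $\bs^{m+1}=T(\bs^m)$ be the sequence of shifts.

Part (a) follows from Lemma \ref{lem:step} and $T(I^r)\subset\Delta$. By Lemma \ref{lem:descent},
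\[
\|H-H_{\bs^{m+1}}\|^2\le\J(\bs^{m+1})\le\|H-H_{\bs^m}\|^2,
\]
and the first inequality is strict unless $\bs^{m+1}$ is a fixed point. This proves (b).

(c) For $m\ge1$ the iterates lie in the compact set $X$, and $\J(\bs^m)$ decreases to a limit. Every limit point $\bsig$ of the sequence thus satisfies $\J(T(\bsig))=\J(\bsig)$, and is a fixed point by Lemma \ref{lem:descent}. By compactness it follows that $\bs^{m+1}-\bs^m\to0$. A bounded sequence with this property and with finitely many limit points converges, so Lemma \ref{lem:finite} gives convergence of the shifts. The models converge because (\ref{model}) is continuous in $\bs$.

(d) If $\bsig$ is locally attractive, then $\J(\bs^0)\ge\lim_m\J(\bs^m)=\J(\bsig)$ for all $\bs^0$ near $\bsig$. So $\bsig$ is a local minimizer.

Conversely, let $\bsig$ be a local minimizer. For $\bs\ne\bsig$ close to $\bsig$, the point $\bs$ is not fixed, by Lemma \ref{lem:finite}, and $T(\bs)$ is close to $\bsig$. Hence $\J(\bs)>\J(T(\bs))\ge\J(\bsig)$, and the minimum is strict. Let $U\subset\Delta$ be any closed ball about $\bsig$ so small that $\bsig$ is its only fixed point and the only minimizer of $\J$ on it. Choose a smaller concentric open ball $U'$ with $T(U')\subset U$, and let $\gamma>\J(\bsig)$ be the minimum of $\J$ on $U\setminus U'$. The neighborhood $\{\bs\in U:\J(\bs)<\gamma\}$ is contained in $U'$, so $T$ maps it into itself. By (c), a run that starts there converges to a fixed point in $U$, that is, to $\bsig$.

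(e) By (\ref{jac}), at each point of $\Delta$ the matrix $DT$ is a nonsingular Cauchy matrix multiplied on both sides by positive diagonal matrices. For a $C^1$ self-map of an open set with everywhere nonsingular Jacobian, the starting points that converge to a fixed point having an eigenvalue of modulus greater than $1$ form a null set \cite[Theorem 2]{Lee}. Lemma \ref{lem:hess} now gives (e) in $\Delta$, and countably many intervals $I$ exhaust $(0,\infty)$. \hfill$\Box$

\medskip

By Theorem \ref{thm:ML} and uniqueness of the Hermite interpolant, every local minimizer with simple real poles is a fixed point, so (d) applies to it. By Lemma \ref{lem:descent} and (c), the fixed point with the least error is optimal among all real models of order $r$ with simple negative poles. A particular run need not converge to this fixed point.

\begin{rem}\label{rem:complex}
Theorem \ref{thm:main} makes no claim about nonreal shifts. Suppose, however, that $\ell(p^2/q^2)\ge0$ for all $p\in\Pi_r$ and all real $q$ of degree $r+1$ without zeros in the open right half-plane. Every \SSS\ system has this property, by the proof of Proposition \ref{prop:ex}(a). Then the proofs of Lemma \ref{lem:strict} and of (\ref{gauss}) and (\ref{model}) apply unchanged to any set of $r$ distinct shifts in the open right half-plane that is closed under conjugation. They show that one step produces distinct positive shifts. So \IRKA\ converges from all such sets, and every fixed point in the right half-plane has positive shifts. In particular, (d) contains Theorem \ref{thm:FBG}, including the case of a singular Hessian.
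\end{rem}

The conclusions also survive arbitrary small perturbations of the system, provided that the shifts are confined to a compact interval.

\begin{cor}\label{cor:robust}
Let $H_0$ satisfy the hypotheses of Theorem \ref{thm:main}. For every sufficiently large compact interval $I\subset(0,\infty)$ there is $\varepsilon>0$ with the following property. For every real stable system $H$ with $\|H-H_0\|<\varepsilon$, statements (a)--(e) hold for initial shifts in $I$ and fixed points in $I^r$.
\end{cor}

\begin{proof}
Let $I$ be admissible for $H_0$. For a real strictly proper $f$ with negative poles, $\ell_H(f)=\langle H,f\rangle$. Hence the form $\ell_H(p^2/q_{\bs}^2)$ on $\Pi_{r-1}$, and with it $T(\bs)$ and $g_{\bs}(x)$, depend continuously on $(H,\bs,x)$ near $\{H_0\}\times I^r\times I$. Admissibility consists of strict inequalities on compact sets, so $I$ remains admissible for $H$ near $H_0$. This is all that the proof of Theorem \ref{thm:main} uses.
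\end{proof}

\section{Sharpness of the Hypothesis}

\begin{thm}\label{thm:sharp}
For every $r\ge1$ there is a system $H$ of order greater than $r$ with the following properties.
\begin{enumerate}[(a)]
\item All its Loewner matrices of size $r$ at distinct positive points are positive definite.
\item \IRKA\ with reduction order $r$ has a fixed point $\bsig$ with distinct positive shifts that is a local minimizer with positive definite Hessian.
\item $DT(\bsig)$ has an eigenvalue less than $-2$. Hence $\bsig$ is unstable and is not locally attractive.
\end{enumerate}
\end{thm}

We will add $r-1$ dominant modes to a system that behaves badly in the one remaining direction. The next lemma supplies that system.

\begin{lemma}\label{lem:K}
There are a system $K$ and numbers $0<\sigma_1<\dots<\sigma_r$, with no $-\sigma_i$ a pole of $K$, such that the following hold. Put $q=q_{\bsig}$ and
\[
a_m=\ell_K\big((z+\sigma_r)^{1-m}/q^2\big),\qquad m=0,1,2.
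\]
\begin{enumerate}[(i)]
\item $\ell_K(1/\tilde q^2)>0$ for all $\tilde q\in\Q_r$. In particular, $a_1>0$.
\item $a_0=2\sigma_ra_1$ and $a_2<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Psi$ be a polynomial that is positive on $[0,1]$. Termwise integration gives a system $K_0(x)=\sum_{j\ge0}\kappa_j(x+1)^{-j-1}$ with
\[
-K_0^{(2r-1)}(x)=f(x):=(x+1)^{-2r}\,\Psi\Big(\frac1{x+1}\Big).
\]
Integrating from infinity, we get $(-1)^mK_0^{(m)}>0$ on $[0,\infty)$ for $m\le2r-1$. Also $\ell_{K_0}(1)=\kappa_0=\Psi(0)/(2r-1)!>0$. For $x_0,\dots,x_m\ge0$, the number $\ell_{K_0}\big(1/\prod_i(z+x_i)\big)$ is $(-1)^m$ times the divided difference $K_0[x_0,\dots,x_m]$. By the mean value theorem for divided differences, $K_0$ satisfies (i).

For $K_0$ and the coincident points $\sigma_1=\dots=\sigma_r=1$, we have
\[
a_0=\frac1{(2r-2)!}\int_0^{1/2}u^{2r-2}\Psi(u)\,du,\qquad
a_1=\frac{\Psi(\frac12)}{4^r(2r-1)!},\qquad
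a_2=\frac{4r\Psi(\frac12)+\Psi'(\frac12)}{4^{r+1}(2r)!}.
\]
Choose $\Psi$ with $\Psi(\frac12)>1$, $\Psi'(\frac12)<-4r\Psi(\frac12)$, and $\int_0^1\Psi$ sufficiently small. Such a polynomial is obtained by approximating a positive function with a narrow peak in $C^1[0,1]$. Then $a_0<2\sigma_ra_1$ and $a_2<0$. By continuity, both inequalities persist for distinct $\sigma_i\neq1$ close to $1$. Fix such points.

Now let $\mu>\max(1,\sigma_r)$ and put
\[
K(x)=K_0(x)+\frac{\theta\,q(\mu)^2}{(\mu+\sigma_r)(x+\mu)},\qquad \theta=(2\sigma_ra_1-a_0)\,\frac{\mu+\sigma_r}{\mu-\sigma_r}>0,
\]
where $a_0,a_1$ are the values for $K_0$. The added term preserves (i) and increases $a_m$ by $\theta(\mu+\sigma_r)^{-m}$. The new values therefore satisfy $a_0=2\sigma_ra_1$. Since $\theta$ stays bounded as $\mu\to\infty$, we still have $a_2<0$ for large $\mu$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:sharp}:}
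Take $K$, $\bsig$ and $q$ from Lemma \ref{lem:K}. Put
\[
\chi_0(z)=\prod_{i<r}(z-\sigma_i),\qquad w_r=\frac{a_1}{\chi_0(\sigma_r)^2}>0 .
\]
If $(\bA_K,\bb_K,\bc_K)$ is a minimal realization of $K$, let $F_0$ be the system $(\bA_K,\chi_0(-\bA_K)^{-2}\bb_K,\bc_K)$. Then $\ell_{F_0}(\chi_0^2f)=\ell_K(f)$. The linear functional
\[
f\mapsto\ell_{F_0}(f/q^2)-w_rf(\sigma_r)\qquad(f\in\Pi_{2r-1})
\]
vanishes at $\chi_0^2$ by the choice of $w_r$, and at $(z+\sigma_r)\chi_0^2$ because $a_0=2\sigma_ra_1$. So it is a linear combination of the values and first derivatives of $f/q^2$ at $\sigma_1,\dots,\sigma_{r-1}$. Subtracting from $F_0$ the corresponding combination of $k_{\sigma_i}$ and $k_{\sigma_i}^2$, $i<r$, we obtain a system $F$ with
\[
\ell_F(f/q^2)=w_rf(\sigma_r)\quad(f\in\Pi_{2r-1}),\qquad \ell_F(\chi_0^2f)=\ell_K(f).
\]
The second identity holds for all rational $f$ without poles in the open right half-plane. For $M>0$, define
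\[
H(s)=F(s)+M\sum_{i<r}\frac{q(\sigma_i)^2}{s+\sigma_i}.
\]
We show that $H$ has the required properties when $M$ is large.

Suppose that (a) fails along a sequence $M\to\infty$. For each of these $M$ there are a unit vector $p\in\Pi_{r-1}$ and a $\tilde q\in\Q_r$ with
\[
\ell_F(p^2/\tilde q^2)+M\sum_{i<r}q(\sigma_i)^2\,\frac{p(\sigma_i)^2}{\tilde q(\sigma_i)^2}\le0 .
\]
The first term is bounded. Passing to a convergent subsequence, we find limits $p$ and $\tilde q$ with $\ell_F(p^2/\tilde q^2)\le0$ and $p(\sigma_i)=0$ for $i<r$. Then $p$ is a nonzero multiple of $\chi_0$, and so $\ell_K(1/\tilde q^2)\le0$. This contradicts Lemma \ref{lem:K}(i) and proves (a).

Next, for $f\in\Pi_{2r-1}$,
\[
\ell_H(f/q^2)=M\sum_{i<r}f(\sigma_i)+w_rf(\sigma_r).
\]
Thus $\bsig$ is definite, its orthogonal polynomial is $\chi=(z-\sigma_r)\chi_0$, and $T(\bsig)=\bsig$. The weights in (\ref{gauss}) are $M,\dots,M,w_r$. The function
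\[
g_{\bsig}(x)=\ell_K\Big(\frac{(z-\sigma_r)^2}{q^2(z+x)}\Big)
\]
does not depend on $M$. Expanding $(z-\sigma_r)^2$ in powers of $z+\sigma_r$ gives
\[
g_{\bsig}(\sigma_r)=a_0-4\sigma_ra_1+4\sigma_r^2a_2=-2\sigma_ra_1+4\sigma_r^2a_2<0 .
\]
By (\ref{err}), $H\ne H_{\bsig}$. Two systems of order at most $r$ with the same $2r$ Hermite data coincide, so $H$ has order greater than $r$.

By (\ref{jac}), the first $r-1$ rows of $DT(\bsig)$ tend to zero as $M\to\infty$, while the last row does not depend on $M$. Since $w_r\chi'(\sigma_r)^2=a_1$, its diagonal entry is
\[
\frac{\partial t_r}{\partial s_r}=\frac{g_{\bsig}(\sigma_r)}{\sigma_ra_1}=-2+\frac{4\sigma_ra_2}{a_1}<-2 .
\]
The eigenvalues of $DT(\bsig)$ are real by Lemma \ref{lem:hess}. One of them tends to this number and the others tend to zero. For large $M$ they are all less than $1$, which gives (b) by Lemma \ref{lem:hess}, and one is less than $-2$, which gives (c). \hfill$\Box$

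\medskip

Theorems \ref{thm:main} and \ref{thm:sharp} together identify the threshold. For reduction order $r$, local minimizers with simple real poles are locally attractive for all Loewner $k$-positive systems of order greater than $r$ if and only if $k\ge r+1$.

\end{document}
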